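# Latent State Discovery with Exogenous Distractors under Stochastic Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that learns from images would like to separate its own state from background processes that evolve regardless of what it does. The Exogenous Block MDP (EX-BMDP) formalizes this task. When the endogenous dynamics are nearly deterministic, multistep inverse dynamics solves it with polynomially many episodes. We determine what happens under stochastic dynamics.

The task remains well posed: every EX-BMDP has a minimal endogenous MDP, unique up to isomorphism. However, it is no longer tractable. With two actions, 25 endogenous states per step, known dynamics and a realizable decoder class $\Phi$ with $\ln|\Phi|=O(H)$, every algorithm needs $2^{\Omega(H)}$ episodes to find an approximately valid encoder. This holds even if the encoder may lie outside $\Phi$ and have doubly exponentially many states. For dynamics $\eta$-close to deterministic the bound is $2^{\Omega(\eta H)}$, so the assumption $\eta=O(1/H)$ of earlier work is necessary for this task up to a logarithmic factor. The obstruction is a Bell inequality.

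We also give an algorithm that, for every EX-BMDP, finds an approximately valid encoder no larger than the minimal one. Its sample complexity does not depend on the size of the observation space or the exogenous space. For fixed numbers of states and actions and fixed accuracy, it matches the lower bound up to a logarithmic factor in the exponent.

## 1 Introduction

A robot's camera records far more than the robot needs. Its own configuration may take few values, while the rest of the image follows a complicated process that it cannot influence. Efroni et al. (2021) introduced the EX-BMDP to study how the first part can be extracted without modeling the second. Their algorithm PPE explores, and reads off a decoder and a latent model, using polynomially many episodes. It requires every endogenous transition to be within $\eta\le 1/(4SH)$ of deterministic, where $S$ is the number of endogenous states and $H$ is the horizon. They left stochastic transitions as an open question.

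Later work made the representation itself the goal: find an encoder, as small as possible, that is the endogenous part of a valid factorization of the environment (Lamb et al., 2023; Levine et al., 2024, 2025). These results also assume deterministic dynamics. Results that allow stochastic dynamics aim at good policies, and they use factored observations (Efroni et al., 2022), Bellman completeness (Xie et al., 2023) or a simulator (Mhammedi et al., 2024). Without temporally correlated distractors, stochastic dynamics do not prevent efficient representation learning (Du et al., 2019; Misra et al., 2020).

To see what changes with stochasticity, picture a robot in an arcade where every screen shows coin tosses. All the machines but one replay recordings, and the remaining one tosses live coins. Does the live machine belong in the robot's state? If a recording could produce the same statistics, we may as well call it exogenous. But there are live machines that no recording can imitate, although a recording imitates them perfectly until the robot plays that particular machine correctly many times in a row. Such a machine must be in the state, and it is hard to find. This raises the question:

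*Can the endogenous state be discovered from polynomially many episodes when its dynamics are stochastic?*

We show that it cannot. Section 3 describes an instance with a constant number of states and explains why existing approaches fail on it. Section 4 gives an algorithm for arbitrary dynamics. Section 5 states three results: an exponential lower bound for all algorithms, uniqueness of the minimal endogenous MDP, and a nearly matching upper bound. Unlike the lower bounds of Amortila et al. (2024), ours uses a single, small, known latent MDP.

Several ingredients come from elsewhere. Correlations that transmit no signal but have no explanation by shared randomness go back to Bell (1964); see also Popescu and Rohrlich (1994). Our inequality is a relative of the odd cycle game (Cleve et al., 2004). Hiding latent variables behind a random encoding is a standard device in lower bounds for rich observations (e.g., Sekhari et al., 2021). Our use of maps of minimal rank parallels the construction of the core of a graph (Hell and Nešetřil, 1992).

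Our results concern representations. We do not settle whether a policy cover or a near optimal policy can be learned with polynomially many episodes in every EX-BMDP.

## 2 Exogenous Block MDP Setting

**Notations.** We write $[n]=\{1,\dots,n\}$ and use $\mathrm{TV}$ for total variation distance. All sets are finite, but the observation and exogenous spaces may be arbitrarily large. An episode has observations $x_1,\dots,x_H$ and actions $a_1,\dots,a_{H-1}$ from a set of size $A\ge2$. Policies may be randomized and history dependent. Rewards play no role.

**Definition 1 (EX-BMDP; Efroni et al., 2021).** An endogenous state $s_h\in[S]$ follows an MDP $T$, which consists of a start distribution and time dependent transitions. An exogenous state $\xi_h$ follows a separate Markov chain that is driven by independent noise and is unaffected by states and actions. The agent observes $x_h\sim q_h(\cdot\mid s_h,\xi_h)$, and distinct pairs $(s,\xi)$ have disjoint emission supports. In particular $s_h=\phi^\star_h(x_h)$ for some decoder $\phi^\star$.

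We call $T$ *$\eta$-close to deterministic* if its start distribution and each of its transition distributions is within $\eta$ of a point mass in $\ell_1$.

A *system* is any process that emits $H$ outputs and receives an action between consecutive outputs. An MDP is a system that emits its state, and the environment is a system $O$ that emits observations. Let $\mathrm{dist}(P,P')$ be the supremum over policies of the total variation distance between the trajectory laws of $P$ and $P'$. Let $\mathrm{unif}(P)$ be the trajectory law under uniformly random actions.

A *map* is a tuple $f=(f_1,\dots,f_H)$ that acts on outputs step by step. Its *rank* is $\sum_h|\mathrm{Im}\,f_h|$. For a random map $f$, the system $fP$ draws $f$ independently at the start of the episode and passes the outputs of $P$ through it. We will use

$$\mathrm{dist}(fP,fP')\le \mathrm{dist}(P,P')\le A^H\,\mathrm{TV}(\mathrm{unif}(P),\mathrm{unif}(P')).\tag{1}$$

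The first inequality holds because a policy for $fP$ is a randomized policy for $P$. The second holds because any policy reweights both uniform laws by the same factor, which is at most $A^H$.

In an EX-BMDP we may sample in advance the exogenous trajectory and one emission $X_h(s)$ for every $h$ and $s$. This gives a random map $X$ with $O=XT$. A *factorization* of the environment is thus an MDP together with a random table of observations.

**Definition 2 (Valid encoder).** An *encoder* is a map $\psi$ from observations to label sets $\mathcal Y_h$. Its *size* is $\sum_h|\mathcal Y_h|$. A *model* for $\psi$ is an MDP $T'$ with states $y_h\in\mathcal Y_h$, together with an independent random map $X'$ that emits $x_h=X'_h(y_h)$. The encoder is *$\epsilon$-valid* if it has a model such that, under every policy, the law of $(a,x,\psi(x))$ in the environment is within $\epsilon$ in total variation of the law of $(a,x,y)$ in the model. It is *valid* if it is $0$-valid. It is *minimal* if it is valid and has the least possible size, which we denote $m^\star$.

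**Justification of the definition.** Validity says that $\psi$ is the endogenous decoder of some factorization. This is the episodic, stochastic form of the objective of Levine et al. (2024). We cannot ask for $\phi^\star$ itself, since an environment can have many factorizations. We quantify over all policies because the encoder is meant for feedback control.

Following Levine et al. (2025), we do not require the exogenous state of the *model* to be decodable. Our positive results use this convention. It only strengthens the lower bound, whose instances satisfy Definition 1 in full.

**Goal.** The learner is given a finite class $\Phi$ of encoders with labels in $[S]$, and $\phi^\star\in\Phi$. After interacting in episodes, it must return a small $\epsilon$-valid encoder. Some size limit is needed, because the identity map is always valid.

## 3 Failures of Prior Approaches

We first describe the hard instance, which we call the *parity ring*. We then discuss existing approaches on it. The formal analysis is in Appendix A.

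**Endogenous dynamics.** There are two actions, and there are parameters $L\ge2$ and $R\ge12$. The state is a pair $(u,w)$. The *node* $u$ is a deterministic function of the past actions. The *register* $w=(b,\sigma,z)$ holds three bits.

All randomness comes from *tosses*. A toss acts on a bit that is initially $0$ and lasts $L$ steps. At its $i$th step, a bit that is still $0$ *jumps* to $1$ with probability $1/(2L-i+1)$. Equivalently, we draw a uniform outcome bit and an independent uniform time in $[L]$, and show the outcome from that time on.

The episode starts at $(\mathsf{main},000)$ and has $R$ rounds of $4L+3$ steps each. Any remaining steps leave the state unchanged. Put

$$e_0(t)=\max(t-1,1),\qquad e_1(t)=\min(t+1,R).$$

The edges $\{e_0(t),e_1(t)\}$ for $t\in[R]$ form a single cycle on $[R]$. An agent that starts round $t$ at $(\mathsf{main},000)$ *plays* that round in seven phases.

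1. The bit $b$ is tossed ($L$ steps).
2. The agent's action $c$ is its *guess*, and the node becomes $(\mathsf{guess},c)$.
3. If $c=b$, the bit $\sigma$ is tossed. Otherwise the state waits ($L$ steps).
4. The agent *stays* or *exits*. If it stays, the state becomes $(\mathsf{main},000)$ for the rest of the round. If it exits, the node becomes $(\mathsf{side},c)$ and phases 5–7 apply.
5. If $c\ne b$, the bit $\sigma$ is tossed. Otherwise the state waits ($L$ steps).
6. The bit $z$ is tossed ($L$ steps).
7. The agent's action $d$ leads to node $(\mathsf{store},e_d(t))$ with register $(0,0,z\oplus d\sigma)$.

A state with node $(\mathsf{store},i)$ is unchanged until the last step of round $i+3$, if there is one, and that step returns it to $(\mathsf{main},000)$. Actions have no other effect.

After an exit in round $t$, the agent therefore misses rounds $t+1$ and $t+2$, and it is back by the start of round $t+5$. At most four store nodes are reachable at any time. Hence there are at most $1+16+8=25$ reachable states per step.

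**Decoys.** A *seed* consists of independent uniform bits $b_1,\dots,b_R,Z_1,\dots,Z_R$ and independent uniform toss times. A *decoy* shows the register that would result if the tosses of round $t$ occurred at these times and had outcomes

$$b_t,\qquad \sigma_t=Z_{e_0(t)}\oplus Z_{e_1(t)},\qquad z_t=Z_{e_0(t)}.$$

At $(\mathsf{store},i)$ it shows $(0,0,Z_i)$, whichever round led there. So its display is a function of the time, the current node and the seed alone.

**Observations.** Identify $N$-tuples of seeds with the elements of a finite abelian group $G$. An instance is indexed by $\theta\in[N]$ and a *pad* $\kappa:[K]\to G$. The exogenous state $\xi=(\gamma,\nu)$ is uniform on $G\times[K]$ and constant within an episode. The observation is

$$x_h=\big(u_h,\ w_h^1,\dots,w_h^N,\ \nu,\ \gamma+\kappa(\nu)\big).$$

Here $w^\theta$ is the real register, and each other $w^j$ is the decoy with the $j$th seed of $\gamma$. We call the last two entries the *tag*. In each instance the observation determines $(s_h,\xi)$, so Definition 1 holds. The class $\Phi$ consists of the $N$ encoders $\phi_j(x)=(u,w^j)$.

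**Limitation of multistep inverse dynamics.** Under open-loop actions, the law of any two observations depends on the actions only through the two nodes (Lemma 1). The encoder $x\mapsto u$ therefore supports Bayes optimal prediction of paths and actions from one or two observations. Its dynamics are deterministic, so it also has zero latent forward loss. It is thus optimal for the losses used by Efroni et al. (2021), Lamb et al. (2023) and Levine et al. (2024). Yet it is not even approximately valid (Lemma 3).

**Limitation of forward models.** Under every open-loop policy, each $\phi_j$ follows $T$ up to total variation $2^{1-R}$. For $j\neq\theta$, this model is nevertheless wrong under feedback. If the agent always guesses the bit $b$ of coordinate $j$ and stays, that coordinate's outcomes $\sigma_t$ always have even parity. The model predicts even parity only half of the time.

**Limitation of coverage.** Every node is reached with certainty by a known action sequence, and each register value is produced by at most three tosses. Better exploration does not help.

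**The role of simulators.** With resets (Mhammedi et al., 2024), the agent can rerun an episode from $x_1$ with the same actions and see that only coordinate $\theta$ varies. The difficulty is specific to online interaction.

## 4 Latent State Discovery for EX-BMDPs

We now present *Self-Simulation Compression* (SSC). Call a random map $f$ from the states of an MDP $\hat T$ to themselves a *self-simulation with error $\Delta$* if $\mathrm{dist}(f\hat T,\hat T)\le\Delta$. By (1), errors add under composition of independent maps. A self-simulation of small rank shows that part of the state can be discarded and replaced by randomness drawn in advance.

> **Algorithm 1: SSC$(\epsilon,\delta)$**
>
> 1. Set $Q=SAH$, $\zeta=(\epsilon\delta/(60Q^4))^4$, $k=\lceil\zeta^{-2}\rceil$, $\Delta_i=\zeta\,(2k+1)^{i-SH-1}$ and $\omega=\Delta_0/(4A^H)$.
> 2. Take uniform actions for $\lceil((SA)^H+\ln(3|\Phi|/\delta))/\omega^2\rceil$ episodes. For each $\phi\in\Phi$, let $\hat P_\phi$ be the empirical law of $(a,\phi(x))$.
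> 3. Find $\hat\phi\in\Phi$ and an MDP $\hat T$ on $[S]$ such that $\mathrm{TV}(\mathrm{unif}(\hat T),\hat P_{\hat\phi})\le\omega$, and such that for every $\phi\in\Phi$ some random map $f$ has $\mathrm{TV}(\mathrm{unif}(f\hat T),\hat P_\phi)\le\omega$.
> 4. For $i=0,\dots,SH+1$, let $r_i$ be the least $r$ such that some self-simulation of $\hat T$ with error $\Delta_i$ has rank at most $r$ with probability at least $\zeta$.
> 5. Choose $i\le SH$ with $r_i=r_{i+1}$. Let $\alpha$ be the composition of $k$ independent draws from the self-simulation that attains $r_i$.
> 6. Return $\alpha\hat\phi$, with label sets $\mathrm{Im}\,\alpha_h$.

Line 3 selects an encoder whose dynamics can simulate those of every other candidate. This encoder may still contain exogenous noise that looks like endogenous randomness. Lines 4 and 5 remove that noise without using further data. The index in line 5 exists because the $r_i$ are nonincreasing integers in $[SH]$. We make no claim of computational efficiency.

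## 5 Theoretical Analysis and Discussion

Our main result is a lower bound.

**Theorem 1 (Lower bound).** *Let $\eta\in(0,2/3]$, $M\ge25$ and $R=\lfloor\eta(H-1)/10\rfloor\ge12$. There exist:*

- *an MDP $T$ with $A=2$ and $S\le25$ that is $\eta$-close to deterministic;*
- *a class $\Phi$ with $\ln|\Phi|=O(H+\ln\ln M)$;*
- *a family of EX-BMDPs with endogenous dynamics $T$ and decoders in $\Phi$.*

*They have the following property. Consider any algorithm that knows $T$ and $\Phi$, uses at most $2^R/50$ episodes, and returns an arbitrary encoder with at most $M$ labels per step. On some member of the family, its output is $10^{-3}$-valid with probability at most $1/5$.*

The hardness does not come from an ambiguous target.

**Theorem 2 (The minimal endogenous MDP).** *In every EX-BMDP:*

*(a) Every valid encoder $\psi$ has a coarsening $\alpha\psi$ that is minimal.*

*(b) Let $\psi_1,\psi_2$ be minimal, with exact models $(T_1,X_1)$ and $(T_2,X_2)$. With probability one, $\psi_2X_1$ is an isomorphism from $T_1$ to $T_2$.*

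Two minimal encoders therefore differ only by an isomorphism, which may depend on the exogenous noise. This target can be learned at a cost that does not depend on the distractors.

**Theorem 3 (Sample complexity).** *For every EX-BMDP with $\phi^\star\in\Phi$ and all $\epsilon,\delta\in(0,1)$, with probability at least $1-\delta$, SSC returns an $\epsilon$-valid encoder of size at most $m^\star$. The number of episodes it uses is at most*

$$\left(\frac{SAH}{\epsilon\delta}\right)^{O(SH)}\ln(2|\Phi|).$$

Fix $S\ge25$, $A\ge 2$, $\epsilon\le10^{-3}$ and $\delta\le1/2$. For classes with $\ln|\Phi|=O(H)$, the worst-case sample complexity then lies between $2^{\Omega(H)}$ and $2^{O(H\log H)}$.

For comparison, we record what the path elimination method of Efroni et al. (2021) gives under Definition 2.

**Proposition 1 (Near determinism).** *Suppose $T$ is $\eta$-close to deterministic and $\eta H\le1/5$. Then $\mathrm{poly}(S,A,H,1/\epsilon,\ln(|\Phi|/\delta))$ episodes suffice to find, with probability $1-\delta$, an $(\eta H/2+\epsilon)$-valid encoder with at most $S$ labels per step.*

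At accuracy $10^{-3}$, discovery is thus polynomial when $\eta\le10^{-3}/H$ and superpolynomial when $\eta H/\ln H\to\infty$.

**Why is discovery hard?** Suppose we try to explain the real register as exogenous. Its value at every node must then be fixed before the episode. The exits force each $\sigma_t$ to equal the sum of two stored bits, and summing around the ring gives $\bigoplus_t\sigma_t=0$. The real register violates this half of the time, so it cannot be exogenous.

To see this parity for a given coordinate, however, the agent must guess that coordinate's bit $b$ in nearly every round. One episode can do so for only an $O(2^{-R})$ fraction of the coordinates.

It remains to exclude encoders that mix all coordinates, for example by hashing them. Given the first observation, the only randomness left in the environment comes from the real jumps, and a jump is always the less likely outcome. A valid encoder can therefore leave its most likely path only when the real register jumps, and this would reveal $\theta$.

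**Why does SSC work?** The selected MDP $\hat T$ and the true MDP simulate each other. Passing from $\hat T$ to the observations and back is therefore a self-simulation of $\hat T$. Once we have compressed to minimal rank, this round trip cannot merge any more states. The observation can then be reconstructed from the compressed label and randomness drawn in advance. A convexity argument shows that the label follows a single MDP, whatever the value of that randomness.

## 6 Conclusion

Under stochastic dynamics, the minimal endogenous MDP is unique and can be learned without modeling the distractors. In the worst case, this takes a number of episodes exponential in the horizon. Near determinism is therefore more than a convenience of earlier proofs.

Our hard instance is easy to explore. This suggests that efficient methods for stochastic environments should aim for less than a valid factorization. Whether policy covers can always be learned with polynomially many episodes is not resolved here, and neither is the correct dependence on $S$ in Theorem 3.

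# Appendix

Appendix A proves the lower bound. Appendix B proves a compression lemma and deduces Theorem 2. Appendix C analyzes SSC, and Appendix D proves Proposition 1.

## A Lower Bound for the Parity Ring

Throughout this section, set

$$\epsilon=10^{-3},\qquad L=\lceil2/\eta\rceil-1,\qquad N=\max\{R2^R,\ \lceil10^{11}H\ln M\rceil\}.$$

Then $L\ge2$ and $4L+3\le10/\eta$, so the $R$ rounds fit in the horizon. A jump has conditional probability at most $1/(L+1)\le\min\{\eta/2,1/3\}$, so $T$ is $\eta$-close to deterministic. Also $\ln N=O(H+\ln\ln M)$. We choose $K$ in Lemma 2.

### A.1 Decoys Imitate the Real Register

A register is *tracked* in an episode if the agent plays all of rounds $1,\dots,R-1$ and, in each of them, its guess equals that register's bit $b$.

**Lemma 1.** *Fix an action sequence.*

*(a) Every untracked register sequence has the same probability for the real register as for a decoy.*

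*(b) At any two times, the real register and a decoy have the same joint law. In particular, this law depends on the actions only through the two nodes.*

*Proof.* The actions determine which rounds are played and which are exits. For both kinds of register, the bits $b_t$ and the toss times are independent and uniform, and we condition on them. Let $I$ be the set of rounds in which $\sigma$ is tossed. The remaining outcomes are $\sigma_t$ for $t\in I$ and $z_t$ for exit rounds $t$. For the real register, they are independent uniform bits.

For a decoy, they are linear forms in $Z$ over $\mathbb F_2$. Represent $\sigma_t$ by ring edge $t$, and represent $z_t$ by an edge from $e_0(t)$ to a new root vertex. If this graph is a forest, the forms are linearly independent, and so they are independent uniform bits.

Suppose $I\ne[R]$. The ring edges in $I$ then contain no cycle. Any cycle must therefore connect $e_0(t)$ to $e_0(t')$ through edges of $I$, for two exit rounds $t<t'$. Rounds $t+1$ and $t+2$ are not played. Edges of index at most $t$ have both ends at most $t+1$, and edges of index at least $t+3$ have both ends at least $t+2$. Since $e_0(t)\le t+1$ and $e_0(t')\ge t+2$, no such connection exists. The graph is a forest.

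If $I=[R]$, then every round is played. So there is no exit before round $R$, and every guess before round $R$ is correct. The register is then tracked, which proves (a).

For (b), apply the forest argument to the at most two rounds that produce the two register values. ∎

### A.2 The Learned Encoder Is Blind

We use eleven deterministic test policies. Each computes the node from its own actions and reads only coordinate $\theta$. Unspecified actions are $0$.

- The policy $\pi_0$ guesses $c=b$ and stays, in every round.
- For $r\in\{0,\dots,4\}$ and $d\in\{0,1\}$, the policy $\pi_{r,d}$ guesses $c=b$, exits and chooses $d$ in every round $t\equiv r\pmod 5$. In any other round that it plays, it guesses $0$ and stays.

The policy $\pi_{r,d}$ does play every round $t\equiv r\pmod 5$, because it returns within five rounds of an exit. For each test policy $\pi$, let $\bar\pi$ be the open-loop policy that replaces every guess $c=b$ by a fresh fair coin.

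**Definition 3.** An encoder $\psi$ is *blind* in instance $(\theta,\kappa)$ if the following holds under each of the eleven policies $\bar\pi$, with $y=\psi(x)$. The law of $(a,y,w^\theta)$ is within $3\epsilon/2$ in total variation of a law under which, given $a$:

- $y$ and $w^\theta$ are independent;
- $w^\theta$ jumps at each fixed step with probability at most $1/4$.

For example, the encoder $x\mapsto u$ is blind.

**Lemma 2.** *Let $K$ be sufficiently large, and draw $(\theta,\kappa)$ uniformly. If an algorithm uses $n\le2^R/50$ episodes and at most $M$ labels per step, its output is blind with probability at least $4/5$.*

*Proof.* Write $\mathbb P_{\theta,\kappa}$ for the true environment. Let $\mathbb P_\theta$ be the same environment with the tag replaced by an independent uniform tag in each episode. Let $\mathbb P_0$ be $\mathbb P_\theta$ with coordinate $\theta$ also replaced by a decoy. Note that $\mathbb P_0$ does not depend on $\theta$.

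**The output is nearly independent of $\theta$.** Until some value of $\nu$ repeats, a uniform pad makes the tags uniform and independent of everything else. Hence the law of the training transcript, averaged over $\kappa$, is within $n^2/K$ of its law under $\mathbb P_\theta$.

Under both $\mathbb P_\theta$ and $\mathbb P_0$, the probability of a transcript is a product of the algorithm's action probabilities, the tag probabilities, and one factor for each coordinate in each episode. By Lemma 1(a), the two probabilities agree unless coordinate $\theta$ is tracked in some episode. Their total variation distance is at most the $\mathbb P_0$-probability of that event.

All coordinates tracked in one episode share the same string $(b_1,\dots,b_{R-1})$. The number of coordinates with a given string is binomial with mean $\mu=2N/2^R\ge2R$. By Jensen's inequality, the expected maximum of these counts is at most

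$$\ln\big(2^{R-1}e^{(e-1)\mu}\big)\le 5N/2^R.$$

Averaging over $\theta$, the distance is at most $5n/2^R\le0.1$. So the law of $(\theta,\psi)$ is within $0.1+n^2/K$ of a law under which $\theta$ is uniform and independent of $\psi$.

**Three approximations.** We now compare laws of $(a,y,w^\theta)$ in a fresh episode under each $\bar\pi$.

First compare $\mathbb P_{\theta,\kappa}$ with $\mathbb P_\theta$. Condition on $\theta$, the training run, and the at most $n$ pad values used in it. This fixes $\psi$ and leaves the other pad values independent and uniform. The $\mathbb P_{\theta,\kappa}$-probability of an outcome is an average over $\nu\in[K]$ of terms in $[0,1]$, and the $\nu$th term depends on the pad only through $\kappa(\nu)$. Its mean under a completely uniform pad is the $\mathbb P_\theta$-probability. There are at most $(16M)^H$ outcomes, so the expected total variation distance is at most

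$$(16M)^H\big(n/K+K^{-1/2}\big).$$

Choose $K$ so large that $n^2/K\le0.01$ and, with probability at least $0.99$, this distance is at most $\epsilon/2$ for all eleven policies.

Second, an open-loop policy tracks coordinate $\theta$ with probability at most $2^{1-R}<\epsilon/2$. By Lemma 1(a), this bounds the distance between $\mathbb P_\theta$ and $\mathbb P_0$.

Third, under $\mathbb P_0$ the coordinates are independent given $a$. For any fixed $\psi$, the mutual informations therefore satisfy

$$\sum_{j=1}^N I(y;w^j\mid a)\le H\ln M.$$

Consider the distance from the law of $(a,y,w^j)$ to the law with the same conditional marginals under which $y$ and $w^j$ are independent given $a$. By Pinsker's inequality, its average over $j$ is at most $\sqrt{H\ln M/(2N)}<2.3\cdot10^{-6}$. By Markov's inequality and a union bound, it is at most $\epsilon/2$ for all eleven policies, except for a $0.06$ fraction of the indices $j$. Under the independent law, the jump probability at each step is at most $1/(2L)\le1/4$.

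The three approximations together imply blindness. The total failure probability is at most $0.1+0.01+0.01+0.06<1/5$. ∎

### A.3 Blind Encoders Are Not Valid

**Lemma 3.** *An encoder that is blind in instance $(\theta,\kappa)$ is not $\epsilon$-valid in that instance.*

*Proof.* Suppose $\psi$ is blind and $\epsilon$-valid, with model $(T',X')$. In both the environment and the model, we compute $u_h$ from the actions and decode $\xi$ from the tag of $x_1$. Every event below is then an event about $(a,x,y)$.

**Step 1: under $\bar\pi$, the labels follow their most likely path.** Let $\hat y_{h+1}$ be a most likely state under $T'(\cdot\mid y_h,a_h)$, with ties broken by a fixed rule. Let $\tau$ be the first $h$ with $y_{h+1}\ne\hat y_{h+1}$, or $\infty$ if there is none.

In the environment, $(x_h,a_h)$ determines the observation that follows if the real register does not jump. Let $y^+_{h+1}$ be the label of that observation. Extend this function of $(x_h,a_h)$ arbitrarily to impossible observations. Let $\tau_0$ be the first $h$ with $y^+_{h+1}\neq\hat y_{h+1}$, and put

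$$F=\mathbf 1\{\tau_0<\infty\}\Big(\mathbf 1\{y_{\tau_0+1}=y^+_{\tau_0+1}\}-\tfrac12\Big).$$

The event $\{\tau_0=h\}$ is determined before the transition from time $h$. In the environment, that transition has no jump with probability at least $2/3$, so $\mathbb EF\ge\mathbb P(\tau_0<\infty)/6$. In the model, a state other than $\hat y_{h+1}$ has conditional probability at most $1/2$, so the mean of $F$ is at most $0$. Since $F$ takes values in an interval of length one, validity gives $\mathbb P(\tau_0<\infty)\le6\epsilon$.

The time $\tau$ is a function of $(a,y)$. Applying blindness to $\mathbf 1\{\tau<\infty\}(\mathbf 1\{\text{jump at }\tau\}-\frac14)$ gives

$$\mathbb P(\tau<\infty,\ \text{jump at }\tau)\le\tfrac14\mathbb P(\tau<\infty)+\tfrac32\epsilon.$$

If $\tau<\infty$ and there is no jump at $\tau$, then $\tau_0<\infty$. Combining the two bounds gives $\mathbb P(\tau<\infty)\le10\epsilon$ under each $\bar\pi$.

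**Step 2: under $\bar\pi$, the labels ignore the real register.** By Lemma 1(b), the law of $y_h$ given $(a,\xi)$ depends only on $(h,u_h,\xi)$. Let $\bar y_h(u,\xi)$ be a most likely value under this law, and define

$$D=\{y_h\neq\bar y_h(u_h,\xi)\text{ for some }h\}.$$

The label $y_1$ is a function of $\xi$. So on $\{\tau=\infty\}$, the whole label sequence is a fixed function of $(a,\xi)$. If $\mathbb P(\tau<\infty\mid a,\xi)<1/2$, this sequence must equal $(\bar y_h(u_h,\xi))_h$. In every case,

$$\mathbb P(D\mid a,\xi)\le2\,\mathbb P(\tau<\infty\mid a,\xi).$$

Thus $\mathbb P(D)\le20\epsilon$ under each $\bar\pi$.

**Step 3: the same holds under $\pi$.** Fix $\xi$. Cut the episode at the start of every round in which $\pi$ guesses $c=b$. At each cut the state is $(\mathsf{main},000)$ under both $\pi$ and $\bar\pi$, so the segments are independent under either policy. The event $D$ is a union of events, one for each segment.

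Let $p_i$ be the probability of the $i$th event under $\bar\pi$. A segment contains at most one replaced guess, so the probability of that event under $\pi$ is at most $q_i=\min\{1,2p_i\}$. Since $p_i\le q_i\le2p_i$,

$$1-\prod_i(1-q_i)=\sum_iq_i\prod_{j<i}(1-q_j)\le2\sum_ip_i\prod_{j<i}(1-p_j)=2\Big(1-\prod_i(1-p_i)\Big).$$

Averaging over $\xi$ gives $\mathbb P(D)\le40\epsilon$ under each test policy $\pi$.

**Step 4: a Bell inequality.** Say that $\pi_{r,d}$ *passes* if the following holds for each of its exit rounds $t$. The third register bit at the end of round $\min\{e_d(t)+1,R\}$ equals $z\oplus d\sigma$, where $\sigma$ is read after phase 3 of round $t$ and $z$ is read after phase 6. Say that $\pi_0$ is *even* if the $R$ bits $\sigma$ that it reads after phase 3 have even parity. In the environment, each $\pi_{r,d}$ passes surely, and $\pi_0$ is even with probability $1/2$.

Now run the policies against a fixed table $W$ that assigns a register $W_h(u)$ to every time and node. The policies $\pi_0$, $\pi_{r,0}$ and $\pi_{r,1}$ read the same bit $\sigma_t$ in a round $t\equiv r\pmod 5$, and the last two also read the same bit $z_t$. Let $Z_i$ be the table's third bit at $(\mathsf{store},i)$ at the end of round $\min\{i+1,R\}$. If all ten policies $\pi_{r,d}$ pass, then $\sigma_t=Z_{e_0(t)}\oplus Z_{e_1(t)}$ for every $t$. Each vertex lies on two ring edges, so $\pi_0$ is even. Every random table therefore satisfies

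$$1\le \mathbb P(\pi_0\text{ is even on }W)+\sum_{r,d}\mathbb P(\pi_{r,d}\text{ fails on }W).\tag{2}$$

In the model, let $W_h(u)$ be coordinate $\theta$ of $X'_h(\bar y_h(u,\xi))$. This table is a function of $X'$ and $y_1$, so its law does not depend on the policy. Outside $D$, a test policy reads in the model exactly what it reads against $W$. By validity and Step 3,

$$\mathbb P(\pi_{r,d}\text{ fails on }W)\le\mathbb P_{\rm model}(\text{fails or }D)\le41\epsilon.$$

In the same way, $\mathbb P(\pi_0\text{ is even on }W)\le\frac12+41\epsilon$. Then (2) gives $1\le\frac12+451\epsilon=0.951$, a contradiction. ∎

**Proof of Theorem 1.** By Lemmas 2 and 3, the output is $\epsilon$-valid with probability at most $1/5$ when the instance is uniform. Some fixed instance therefore has success probability at most $1/5$. ∎

## B Structural Results for EX-BMDPs

**Lemma 4 (Compression).** *Let $\hat T$ be an MDP with at most $S$ states per step, and let $\phi$ be an encoder whose labels are its states. Let $Y$ be a random map from states to observations, $g$ a random map from states to states, and $\alpha$ a copy of $g$, with all three independent. Put $f=\phi Yg$, $\beta=\alpha f$ and $Q=SAH$. Suppose that for some $\zeta\ge0$:*

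1. $\mathrm{dist}(Yg\hat T,O)\le\zeta$;
2. $\mathrm{dist}(f\hat T,\hat T)\le\zeta$;
3. $\mathbb P(\mathrm{rank}\,\beta\ne\mathrm{rank}\,g)\le2\zeta$.

*Then the encoder $\alpha\phi$, with label sets $\mathrm{Im}\,\alpha_h$, is $\epsilon(\alpha)$-valid for numbers $\epsilon(\alpha)$ with $\mathbb E\,\epsilon(\alpha)\le20Q^4\zeta^{1/4}$.*

*Proof.* We may assume $Q\zeta\le1$, since otherwise the claim is trivial. Treat the start distribution as a transition from a dummy state at time $0$, and regard states at different times as distinct. There are at most $Q$ state-action pairs.

Let $p(y)$ be the largest probability with which a policy reaches $y$ in $\hat T$. For a map $m$, let $t^m(y,a)$ be the law of $m(y')$ when $y'\sim\hat T(\cdot\mid y,a)$.

Call the event $\mathrm{rank}\,\beta=\mathrm{rank}\,g$ *good*. On this event, $g$, $f$ and $\beta$ have the same fibers, and $\alpha$ is injective on the image of $f$.

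For probability vectors $t,t'$ and numbers $q,q'\ge0$, we have $|q-q'|\le\|qt-q't'\|_1$. It follows that

$$q'\|t-t'\|_1\le2\|qt-q't'\|_1.\tag{3}$$

**Step 1: a convex potential.** Consider a map $m$, an index $i=(h,c,a)$, and a policy $\pi$ for $\hat T$ that takes action $a$ at time $h$. Define

$$v_i(m,\pi)=\Big(\mathbb P^\pi\big(m(y_h)=c,\ m(y_{h+1})=c'\big)\Big)_{c'},\qquad J(m)=\sum_i\max_\pi\|v_i(m,\pi)\|_2^2.$$

Then $0\le J\le Q$, and $J(m)$ depends only on the fibers of $m$.

Let $\pi_i$ attain the maximum for $\alpha$, and put $v_i=v_i(\alpha,\pi_i)$. Put $v_i'=v_i(\beta,\pi_i\circ f)$, where $\pi_i\circ f$ feeds the states to $\pi_i$ through the realized map $f$. Given $\alpha$, the vectors $v_i$ and $\mathbb E[v_i'\mid\alpha]$ list the probabilities of the same disjoint events in the systems $\hat T$ and $f\hat T$. Assumption 2 therefore gives $|\langle v_i,\mathbb E[v_i'\mid\alpha]-v_i\rangle|\le\zeta$. Define

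$$\Gamma=\sum_i\Big(\max_\pi\|v_i(\beta,\pi)\|_2^2-\|v_i'\|_2^2\Big)+\sum_i\|v_i'-v_i\|_2^2+\mathbf 1\{\text{not good}\}.$$

Every term is nonnegative. Expanding the squares,

$$\Gamma=J(\beta)-J(\alpha)-2\sum_i\langle v_i,v_i'-v_i\rangle+\mathbf 1\{\text{not good}\}.$$

On the good event $J(\beta)=J(g)$, and $\mathbb EJ(g)=\mathbb EJ(\alpha)$. Hence $\mathbb E\Gamma\le6Q\zeta$. Note also that $\|v_i'-v_i\|_1\le\sqrt{S\Gamma}$.

Set $e(\alpha)=\zeta+\mathbb E[\sqrt{S\Gamma}\mid\alpha]$. Then

$$\mathbb E\,e(\alpha)\le4\sqrt{SQ\zeta},\qquad \zeta+\mathbb P(\text{not good}\mid\alpha)\le e(\alpha).$$

**Step 2: the labels of $\alpha$ follow an MDP.** Define an MDP $T_\alpha$ on the image of $\alpha$ by $T_\alpha(c,a)=v_i/\|v_i\|_1$ for $i=(h,c,a)$. The choice is arbitrary if $v_i=0$.

Fix $\alpha$, a state $y$ at time $h$ and an action $a$. Let $c=\alpha(y)$ and $i=(h,c,a)$. Comparing $\pi_i$ with a policy that attains $p(y)$ gives

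$$\|v_i\|_1\ge\|v_i\|_2\ge p(y)/\sqrt S.$$

Let $I$ be the indicator that the good event holds and $y\in\mathrm{Im}\,f_h$. Some policy sees $y$ in $f\hat T$ with probability at least $p(y)-\zeta$. So $\mathbb E[I\mid\alpha]\ge p(y)-e(\alpha)$.

Consider the events "the output at time $h$ is $y$, and $\alpha$ maps the next output to $c'$", under $\pi_i$. In $\hat T$, their probabilities form the vector $q\,t^\alpha(y,a)$ for some $q\ge0$. In $f\hat T$, the contribution of the good event is $\mathbb E[Iv_i'\mid\alpha]$, because $\alpha$ is then injective on the image of $f$. With $q'=\mathbb E[I\mid\alpha]\,\|v_i\|_1$, we get

$$\|q\,t^\alpha(y,a)-q'\,T_\alpha(c,a)\|_1\le2\zeta+\mathbb P(\text{not good}\mid\alpha)+\mathbb E[\sqrt{S\Gamma}\mid\alpha]\le2e(\alpha).$$

The bounds above also give $p(y)^2/\sqrt S\le q'+e(\alpha)$. By (3),

$$p(y)^2\,\|t^\alpha(y,a)-T_\alpha(c,a)\|_1\le6\sqrt S\,e(\alpha).$$

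Since the norm is at most $2$, we conclude that

$$p(y)\,\|t^\alpha(y,a)-T_\alpha(\alpha(y),a)\|_1\le\ell(\alpha):=\big(12\sqrt S\,e(\alpha)\big)^{1/2}.\tag{4}$$

This holds for every possible value of $\alpha$, and hence also for every possible value of $g$. By Jensen's inequality, $\mathbb E\,\ell(g)=\mathbb E\,\ell(\alpha)\le7\sqrt S\,(Q\zeta)^{1/4}$.

**Step 3: the labels of $\beta$ follow the same MDP.** Work on the good event, where $\beta$ is a relabeling of $g$. Let $T''$ be $T_g$ under this relabeling. Then (4) gives

$$p(y)\,\|t^\beta(y,a)-T''(\beta(y),a)\|_1\le\ell(g).$$

Fix $y$ at time $h$ and an action $a$, and now let $c=\beta(y)$ and $i=(h,c,a)$. The vector $v_i'$ is a nonnegative combination of the vectors $t^\beta(\tilde y,a)$ with $\beta(\tilde y)=c$, and each coefficient is at most $p(\tilde y)$. So $v_i'$ is within $S\ell(g)$ of $\|v_i'\|_1T''(c,a)$ in $\ell_1$. It is also within $\sqrt{S\Gamma}$ of $v_i=\|v_i\|_1T_\alpha(c,a)$. By (3),

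$$\|v_i'\|_1\,\|T''(c,a)-T_\alpha(c,a)\|_1\le2S\ell(g)+2\sqrt{S\Gamma}.$$

The first sum in the definition of $\Gamma$ gives

$$p(y)/\sqrt S\le\max_\pi\|v_i(\beta,\pi)\|_2\le\|v_i'\|_1+\sqrt\Gamma.$$

Combining the last three displays,

$$p(y)\,\|t^\beta(y,a)-T_\alpha(\beta(y),a)\|_1\le3S^{3/2}\ell(g)+4S\sqrt\Gamma.\tag{5}$$

The right side has expectation at most $31S^2(Q\zeta)^{1/4}$.

**Step 4: the model.** On the good event, $\beta$ and $g$ have the same fibers, so there is a map $X'$ with $X'\beta=Yg$. Define $X'$ arbitrarily wherever this does not determine it. For a fixed $\alpha$, the model consists of $T_\alpha$ and the conditional law of $X'$.

Fix a policy and a good realization of the maps. The system $Yg\hat T$ emits $x_h=X'(\beta(y_h))$, whose label under $\alpha\phi$ is $\beta(y_h)$. Couple $\beta(y_h)$ with the state of $T_\alpha$, one step at a time. The coupling fails with probability at most half the sum of the left side of (5) over all state-action pairs.

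Now average over $(Y,g)$, add the probability that the realization is not good, and apply assumption 1. The resulting bound $\epsilon(\alpha)$ does not depend on the policy, and

$$\mathbb E\,\epsilon(\alpha)\le3\zeta+16\,QS^2(Q\zeta)^{1/4}\le20Q^4\zeta^{1/4}.\qquad∎$$

**Proof of Theorem 2.** (a) Let $\psi$ be valid, with exact model $(T_\psi,X_\psi)$. Let $r$ be the least rank that any self-simulation of $T_\psi$ with error $0$ attains with positive probability. Composing many independent copies of that self-simulation makes the probability of rank $r$ tend to one. The laws of exact self-simulations form a compact set. Some exact self-simulation $g$ therefore has rank $r$ almost surely.

Apply Lemma 4 with $\hat T=T_\psi$, $\phi=\psi$, $Y=X_\psi$ and $\zeta=0$. Assumptions 1 and 2 hold by validity. The map $\beta$ is an exact self-simulation, so $r\le\mathrm{rank}\,\beta\le\mathrm{rank}\,g=r$ almost surely, which is assumption 3. The lemma yields a valid encoder $\alpha\psi$ of size $r$. In particular $r\ge m^\star$.

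Conversely, let $\psi^\circ$ be minimal, with exact model $(T^\circ,X^\circ)$. Then $\psi X^\circ\psi^\circ X_\psi$ is an exact self-simulation of $T_\psi$, and its rank is at most $m^\star$. So $r=m^\star$, and $\alpha\psi$ is minimal.

(b) Every state of $T_1$ and $T_2$ is reachable, since unreachable labels could be deleted. Put $\lambda=\psi_2X_1$ and $\lambda'=\psi_1X_2$, drawn independently. Then $\lambda T_1=T_2$ and $\lambda'T_2=T_1$. By the proof of (a), the self-simulation $\lambda'\lambda$ has rank at least $m^\star$ almost surely. Both MDPs have $m^\star$ states in total, so $\lambda$ is almost surely a bijection. By symmetry, so is $\lambda'$.

Thus $\mathrm{unif}(T_2)$ is an average of rearrangements of the vector $\mathrm{unif}(T_1)$, and conversely. The two vectors therefore have the same Euclidean norm. By strict convexity of the squared norm, almost every realization of $\lambda$ carries $\mathrm{unif}(T_1)$ exactly to $\mathrm{unif}(T_2)$. Every state-action pair has positive probability under these laws, so such a realization is an isomorphism. ∎

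## C Sample Complexity of SSC

**Proof of Theorem 3.** Each law $\hat P_\phi$ has at most $(SA)^H$ outcomes. Apply Hoeffding's inequality with a union bound over events and over $\Phi$. With probability at least $1-\delta/3$,

$$\mathrm{TV}(\hat P_\phi,\mathrm{unif}(\phi O))\le\omega\quad\text{for all }\phi\in\Phi.$$

Condition on a dataset for which this holds. Write $O=XT$. Line 3 is feasible, since $(\phi^\star,T)$ satisfies it with $f=\phi X$.

**The round trip.** Let $\lambda$ be the random map that line 3 provides for $\phi^\star$, and put $Y=X\lambda$. By (1),

$$\mathrm{dist}(Y\hat T,O)\le\mathrm{dist}(\lambda\hat T,T)\le\Delta_0/2,\qquad \mathrm{dist}(\hat\phi O,\hat T)\le\Delta_0/2.$$

So $\hat\phi Y$ is a self-simulation of $\hat T$ with error $\Delta_0$.

Let $\psi^\circ$ be minimal, with exact model $(T^\circ,X^\circ)$. Since $X^\circ\psi^\circ O=O$, the map $\hat\phi X^\circ\psi^\circ Y$ is also a self-simulation with error $\Delta_0$. Its rank is at most $m^\star$, so $r_0\le m^\star$.

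**Rank stability.** Let $i$ be the index chosen in line 5, and put $r=r_i=r_{i+1}$. Let $g$ be an independent copy of $\alpha$. It is a self-simulation with error $k\Delta_i$. The rank of a composition is at most the rank of each factor, so

$$\mathbb P(\mathrm{rank}\,g>r)\le(1-\zeta)^k\le\zeta.$$

The map $\beta=\alpha\hat\phi Yg$ is a self-simulation with error $(2k+1)\Delta_i=\Delta_{i+1}\le\zeta$. By the definition of $r_{i+1}$, we have $\mathbb P(\mathrm{rank}\,\beta<r)<\zeta$. Since $\mathrm{rank}\,\beta\le\mathrm{rank}\,g$, assumption 3 of Lemma 4 holds. Assumptions 1 and 2 hold because both distances are at most $(k+1)\Delta_i\le\zeta$.

**Conclusion.** Lemma 4 gives $\mathbb E\,\epsilon(\alpha)\le20Q^4\zeta^{1/4}=\epsilon\delta/3$. By Markov's inequality, the output is $\epsilon$-valid except with probability $\delta/3$. Its size is $\mathrm{rank}\,\alpha$, which is at most $r\le m^\star$ except with probability $\zeta\le\delta/3$.

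Finally, $1/\zeta$ and $k$ are polynomial in $SAH/(\epsilon\delta)$. Hence $1/\omega=(SAH/(\epsilon\delta))^{O(SH)}$, which gives the stated number of episodes. ∎

## D Nearly Deterministic Dynamics

**Proof of Proposition 1.** We follow the path elimination scheme of Efroni et al. (2021). Let $T_D$ be the nearby deterministic MDP, and put $\rho=\eta H/2\le0.1$. Under any policy, the state follows $T_D$ except with probability at most $\rho$.

If two action sequences have the same endpoint in $T_D$, their laws of $x_h$ are within $\rho$ in total variation. Otherwise, the probabilities they give to some event $\{\phi_h^\star(x_h)=j\}$ differ by at least $1-2\rho$. We can tell these cases apart by estimating the probabilities of all events $\{\phi_h(x_h)=j\}$, for $\phi\in\Phi$, to accuracy $0.1$. Extend the retained paths by one action and remove duplicates, one time step at a time. This yields one path $\upsilon_s$ for each reachable state $s$ of $T_D$, and it examines at most $SAH$ paths.

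At each time $h$, maximize an empirical estimate of

$$U(\psi_h)=\sum_s\mathbb P\big(\psi_h(x_h)=s\mid\upsilon_s\big)$$

over the at most $|\Phi|S^S$ functions obtained by composing a member of $\Phi$ with a function on its labels. Under open-loop actions, $X$ is independent of the state. The best possible value of $U$ is therefore attained by a function of $\phi_h^\star$. Any $\psi_h$ falls short of that value by at least

$$(1-2\rho)\sum_s\mathbb P\big(\psi_h(X_h(s))\ne s\big),$$

where $s$ ranges over the reachable states of $T_D$ at time $h$.

By Hoeffding's inequality, polynomially many episodes make all the elimination tests correct and every shortfall at most $\epsilon/(2H)$, with probability $1-\delta$. Then, except with probability $\epsilon$ over $X$, the encoder labels every reachable state of $T_D$ correctly. Under any policy, the model $(T_D,X)$ can therefore be coupled to agree with the environment except with probability $\rho+\epsilon$. ∎
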